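\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Scope of Strong BCQ for Nonconvex Generalized Equations with Applications to Metric Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For generalized equations with subsmooth data, metric subregularity is known to be equivalent to the strong basic constraint qualification (BCQ) holding with one constant at all nearby solutions. We prove that subsmoothness of the constraint set is also necessary for this criterion. Let $A$ be any closed set in $\R^n$, or a closed set in an Asplund space satisfying a compactness or connectedness condition. Strong BCQ with constant $\tau$ implies metric subregularity of every $\mathcal L$-subsmooth generalized equation constrained to $A\times\R$ if and only if $\tau\sigma<1$, where $\sigma$ is the subsmoothness defect of $A$. As applications, we characterize subsmooth sets by $C^1$ inequality systems, and show that the free real variable is needed in general but not for semialgebraic sets. We also show that, for large classes of sets, no constraint qualification built from derivatives and coderivatives at solutions can characterize metric subregularity unless the set is super-regular.
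\end{abstract}

\section{Introduction}

Let $X$ be an Asplund space and $Y$ a Banach space. Given a closed multifunction $F:X\rightrightarrows Y$, a closed set $A\subset X$ and $b\in Y$, we study the constrained generalized equation
\[
b\in F(x),\qquad x\in A, \tag{GEC}
\]
and denote its solution set by $S$. We ask for which sets $A$ the metric subregularity of (GEC) can be read off from first-order information at points of $S$.

The model answer comes from convex analysis. Zheng and Ng \cite{ZN04} introduced strong BCQ and used it to characterize error bounds for convex inequalities. Hu \cite{Hu} described its constant through end sets, and the criterion was carried over to convex (GEC) in \cite{ZN07}. It has since been extended to subsmooth data \cite{ZN08,ZN09,HYZ} and to composite-convex data \cite{ZO}; see also \cite{LMY,WTY}. Closest to our work is the theorem of Huang, He and Wei \cite[Theorem 4.4]{HHW}. It states that, if $F$ is $\mathcal L$-subsmooth and $A$ is subsmooth, then (GEC) is metrically subregular exactly when strong BCQ holds with one constant at all nearby solutions. Criteria for general data, such as those in \cite{Gf,Kr}, involve points outside $S$ instead.

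It is known that the regularity assumptions cannot simply be deleted \cite[Example 4.5]{ZN09}. Such examples leave two questions open. Can subsmoothness of $A$ be relaxed, for instance to Clarke regularity? Could a finer constraint qualification reach a larger class of sets? We know of no earlier result determining the exact class.

Our first aim is to determine it. We attach to $A$ a number $\sigma\in[0,1]$ that vanishes exactly at points of subsmoothness. Theorem \ref{main} shows that $1/\sigma$ is the critical constant of strong BCQ. Every smaller constant guarantees metric subregularity, while the constant $1/\sigma$ fails to do so for some inequality $f(x,t)\le0$ on $A\times\R$ with $f$ convex in $x$. For arbitrary closed sets in $\R^n$, and for wide classes in Asplund spaces, it follows that \emph{the criterion of \cite{HHW} is valid over $A\times\R$ if and only if $A$ is subsmooth}. The version with limiting normals, proposed for study in \cite[Remark 4.1]{HHW}, is valid in $\R^n$ exactly for the super-regular sets.

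Our second aim is to show that the obstruction comes neither from nonsmooth $F$ nor from the particular form of strong BCQ. Systems of $C^1$ inequalities already detect it (Theorems \ref{smooth} and \ref{semialg}). Moreover, over a set that is not super-regular and satisfies a mild condition, there are two problems with the same solutions and the same derivatives and coderivatives at every solution, only one of which is metrically subregular (Theorem \ref{nogo}).

The main difficulty is that strong BCQ must hold at \emph{every} nearby solution, whereas the normals violating subsmoothness may occur only at scattered points. We prove that suitable such points can be reached along short paths in $A$, and we let the solution set follow these paths. Links between feasible paths and super-regularity were studied, for another purpose, in \cite{LNT}.

\section{Preliminaries}

We write $\B$ for the closed unit ball of the space at hand, and $B(a,r)$, $B[a,r]$ for open and closed balls. The space $X\times\R$ carries the norm $\|x\|+|t|$. For a closed set $C$ and $z\in C$, let $T(C,z)$ and $T_c(C,z)$ be the contingent and Clarke tangent cones. Let
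\[
\hat N(C,z)\subset N(C,z)\subset N_c(C,z)
\]
be the Fr\'echet, limiting and Clarke normal cones. \emph{Throughout, $N_\bullet$ stands for either $N$ or $N_c$}, and
\[
D^*_\bullet F(z,b)(y^*):=\{q\in X^*:(q,-y^*)\in N_\bullet(\gph F,(z,b))\}.
\]
The Fr\'echet and Clarke subdifferentials are $\hat\partial f$ and $\partial_cf$, and $f^\circ$ is the Clarke directional derivative.

Put $d_C:=d(\cdot,C)$. In an Asplund space one has, for $z\in C$,
\begin{equation}\label{dist}
\hat\partial d_C(z)=\hat N(C,z)\cap\B,\qquad
d_C^\circ(z;h)\le\sup\{\ip vh:v\in N(C,z)\cap\B\};
\end{equation}
see \cite[Corollary 1.96, Theorems 1.97 and 3.57]{Mo}. If $f$ is Lipschitz, then $T_c(\epi f,(z,f(z)))=\epi f^\circ(z;\cdot)$, and the Clarke normal cone there is generated by $\partial_cf(z)\times\{-1\}$ \cite{Cl}. A set $C\subset\R^n$ is \emph{normally regular} at $z$ if $N(C,z)=\hat N(C,z)$. In that case $N_c(C,z)=\hat N(C,z)$, $T(C,z)=T_c(C,z)$, and $T(C,\cdot)$ is lower semicontinuous at $z$ relative to $C$ \cite[Corollary 6.29]{RW}.

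We need the following approximate projection lemma from \cite{ZN08}; see also \cite[Lemma 2.1]{HHW}.

\begin{lem}\label{proj}
Let $C$ be a nonempty closed subset of an Asplund space, $x\notin C$ and $\lambda\in(0,1)$. There are $u\in C$ and $p\in\hat N(C,u)$ with $\|p\|=1$ and $\lambda\|x-u\|<\min\{d(x,C),\ip p{x-u}\}$.
\end{lem}

The \emph{defect} of $A$ at $a\in A$ is
\[
\sigma_\bullet(A,a):=\lim_{\delta\downarrow0}\ \sup\Big\{\frac{\ip v{x-u}}{\|x-u\|}:\ u,x\in A\cap B(a,\delta),\ x\ne u,\ v\in N_\bullet(A,u)\cap\B\Big\},
\]
where $\sup\emptyset=0$. It lies in $[0,1]$. We write $\sigma_c$ when $N_\bullet=N_c$ and $\sigma$ when $N_\bullet=N$. The set $A$ is \emph{subsmooth} at $a$ \cite{ADT} if and only if $\sigma_c(A,a)=0$. A set in $\R^n$ is \emph{super-regular} at $a$ \cite{LLM} if and only if $\sigma(A,a)=0$; see \cite{DLT} for both descriptions. The defect is the limiting constant of the $(\varepsilon,\delta)$-regularity of \cite{BLPW}. Since $N_\bullet(A\times\R,(u,t))=N_\bullet(A,u)\times\{0\}$, we have
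\begin{equation}\label{product}
\sigma_\bullet(A\times\R,(a,0))=\sigma_\bullet(A,a).
\end{equation}

Following \cite{ZN09}, $F$ is \emph{$\mathcal L$-subsmooth} at $(a,b)\in\gph F$ if for each $\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{Lsub}
\ip q{x-u}+\ip{y^*}{y-b}\le\varepsilon(\|x-u\|+\|y-b\|)
\end{equation}
for all $u\in F^{-1}(b)\cap B(a,\delta)$, all $(q,y^*)\in N_c(\gph F,(u,b))\cap(\B\times\B)$ and all $(x,y)\in\gph F$ with $\|x-a\|+\|y-b\|<\delta$.

Finally, (GEC) is \emph{metrically subregular} at $a\in S$ if, for some $\kappa>0$ and all $x$ near $a$,
\[
d(x,S)\le\kappa R(x),\qquad\text{where } R(x):=d(b,F(x))+d(x,A).
\]
We call $R$ the residual. The infimum of such $\kappa$ is the \emph{modulus}.

\section{The critical constant of strong BCQ for nonconvex (GEC)}

In this section we find all constants for which strong BCQ guarantees metric subregularity. We say that (GEC) has \emph{strong BCQ around $a\in S$ with constant $\tau>0$} (relative to $N_\bullet$) if
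\begin{equation}\label{sbcq}
\hat N(S,z)\cap\B\subset\tau\big(D_\bullet^*F(z,b)(\B)+N_\bullet(A,z)\cap\B\big)\quad\text{for all }z\in S\text{ near }a.
\end{equation}
For $N_\bullet=N_c$ this is the condition of \cite[Theorem 4.4]{HHW}. Its necessity requires no regularity of the data.

\begin{pro}[{\cite[Proposition 4.1 and Corollary 4.1]{HHW}}]\label{nec}
Let $Y$ be an Asplund space. If {\rm(GEC)} is metrically subregular at $a$, then \eqref{sbcq} holds for some $\tau>0$, with either choice of $N_\bullet$.
\end{pro}

Sufficiency follows by keeping track of the defect in the argument of \cite{ZN09,HHW}.

\begin{them}\label{suff}
Let $F$ be $\mathcal L$-subsmooth at $(a,b)$ and put $\sigma_\bullet:=\sigma_\bullet(A,a)$. If \eqref{sbcq} holds and $\tau\sigma_\bullet<1$, then {\rm(GEC)} is metrically subregular at $a$ with modulus at most $\tau(1+\sigma_\bullet)/(1-\tau\sigma_\bullet)$.
\end{them}

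\begin{proof}
It suffices to consider sequences $x_k\to a$ outside $S$ along which $R(x_k)/d(x_k,S)$ is bounded. Lemma \ref{proj} gives $u_k\in S$ and unit vectors $p_k\in\hat N(S,u_k)$ such that, with $r_k:=\|x_k-u_k\|$,
\[
(1-1/k)r_k<\min\{d(x_k,S),\ip{p_k}{x_k-u_k}\}.
\]
Then $u_k\to a$. For large $k$, \eqref{sbcq} gives $p_k=\tau(q_k+v_k)$ with $q_k\in D_c^*F(u_k,b)(\B)$ and $v_k\in N_\bullet(A,u_k)\cap\B$. In particular $\|q_k\|\le1+1/\tau$.

Choose $y_k\in F(x_k)$ with $\|y_k-b\|\le d(b,F(x_k))+r_k/k$. Then $\|y_k-b\|=O(r_k)$, so \eqref{Lsub} yields
\[
\ip{q_k}{x_k-u_k}\le d(b,F(x_k))+o(r_k).
\]
Choose $w_k\in A$ with $\|w_k-x_k\|\le d(x_k,A)+r_k/k$. By the definition of the defect,
\[
\ip{v_k}{x_k-u_k}\le\|x_k-w_k\|+(\sigma_\bullet+o(1))\|w_k-u_k\|\le(1+\sigma_\bullet)d(x_k,A)+\sigma_\bullet r_k+o(r_k).
\]
Adding these estimates gives $(1-\tau\sigma_\bullet-o(1))r_k\le\tau(1+\sigma_\bullet)R(x_k)$. Since $d(x_k,S)\le r_k$, the assertion follows.
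\end{proof}

For the converse we allow one unconstrained real variable, that is, we consider
\[
b\in F(x,t),\qquad (x,t)\in A\times\R. \tag{GEC$'$}
\]
By \eqref{product}, this does not change the defect. Example \ref{horn} will show that the variable $t$ cannot be omitted.

A \emph{path of duration $T$} in $A$ is a $1$-Lipschitz map $\R\to A$ that is constant on $(-\infty,0]$ and on $[T,\infty)$. Let $\rho(u,w)\in[0,\infty]$ be the infimum of the durations of paths from $u$ to $w$. Define $\rho_1$ in the same way using $C^1$ paths. Both are extended metrics on $A$ dominating the norm distance.

Both are also complete. Indeed, a Cauchy sequence has a subsequence $(w_k)$ in which $w_k$ is joined to $w_{k+1}$ by a path of duration less than $4^{-k}$. This subsequence has a norm limit $w\in A$. Slow the $k$th path down by the factor $2^k$ and concatenate the paths with $k\ge m$. The result is a path from $w_m$ to $w$ of duration at most $2^{1-m}$. It is $C^1$ if the pieces are, because its speed tends to zero at the final time.

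We call $A$ \emph{accessible} at $a$ if $\rho(a,x)\to0$ as $x\to a$ in $A$. Examples are sets that are locally star-shaped about $a$, epi-Lipschitz sets, graphs of Lipschitz maps, and closed semialgebraic sets \cite{KO}. Our standing condition is
\[
A\text{ is accessible at }a,\quad\text{or}\quad A\cap B[a,r]\text{ is weakly compact for some }r>0. \tag{H}
\]
\emph{Every closed set in a finite-dimensional space satisfies} (H), and so does every weakly closed set in a reflexive space.

If $\sigma_\bullet(A,a)>0$, the definition provides a \emph{critical sequence}. By this we mean points $u_k\to a$ in $A$, unit vectors $h_k$, positive numbers $r_k\to0$ and normals $v_k\in N_\bullet(A,u_k)\cap\B$ such that
\[
x_k:=u_k+r_kh_k\in A,\qquad\ip{v_k}{h_k}\to\sigma_\bullet(A,a).
\]
The next lemma says that the full defect is attained along paths. Its proof combines Ekeland's principle with an Euler scheme, in the spirit of the descent curves of \cite{DIL}.

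\begin{lem}\label{reach}
Suppose that {\rm(H)} holds and $\sigma_\bullet(A,a)>0$. Then there is a critical sequence with $\rho(a,u_k)\to0$. If $X=\R^n$ and $A$ is normally regular at all its points near $a$, there is one with $\rho_1(a,u_k)\to0$.
\end{lem}

\begin{proof}
If $A$ is accessible at $a$, the first assertion is clear. So let $A\cap B[a,r]$ be weakly compact. If there are $u_k,h_k,r_k,v_k$ as above with $\rho(a,u_k)\to0$ and $\ip{v_k}{h_k}\to1$, then the defect equals $1$ and we are done. Otherwise there are $\theta\in(0,1)$ and $\delta\in(0,r)$ such that
\begin{equation}\label{theta}
\ip v{x-u}\le\theta\|x-u\|\quad\text{if }\rho(a,u)<\delta,\ x\in A\cap B(a,\delta),\ v\in N_\bullet(A,u)\cap\B.
\end{equation}
We show that $A$ is then accessible at $a$, which proves the first assertion.

Fix $\theta'\in(\theta,1)$ and put $c:=(1-\theta')/4$. Let $u\ne x$ be as in \eqref{theta}, and put $h:=(x-u)/\|x-u\|$. We claim that for some $T\in(0,\|x-u\|)$ there is $w\in A$ with
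\begin{equation}\label{step}
\|w-u-Th\|\le\theta'T,\qquad\rho(u,w)\le3T.
\end{equation}
By \eqref{dist} and \eqref{theta}, $d_A^\circ(u;h)\le\theta$. Hence, for small $T$, we have $B[u,2T]\subset B[a,r]$ and
\[
d_A(z+th)<\theta't\qquad\text{for all }z\in A\cap B[u,2T],\ 0<t\le T.
\]
For each $m$ we can therefore choose $z_0=u,z_1,\dots,z_m\in A\cap B[u,2T]$ successively with
\[
\|z_{j+1}-z_j-(T/m)h\|\le\theta'T/m.
\]
The step functions $\eta_m(t):=z_{\lfloor mt/T\rfloor}$ on $[0,T]$ take values in a weakly compact subset of $A$. By Tychonoff's theorem they have a cluster point $\eta:[0,T]\to A$ for pointwise weak convergence. Then $\eta(0)=u$, and weak lower semicontinuity of the norm gives
\[
\|\eta(t)-\eta(s)-(t-s)h\|\le\theta'|t-s|.
\]
Thus $\eta$ is $2$-Lipschitz, and $w:=\eta(T)$ satisfies \eqref{step}. Consequently
\begin{equation}\label{descent}
\|w-x\|+c\rho(u,w)\le\|u-x\|-(1-\theta')T+3cT<\|u-x\|.
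\end{equation}

Now let $x\in A$ with $\|x-a\|<c\delta$. Apply Ekeland's principle to $\|\cdot-x\|$ on the complete metric space $\{u\in A:\rho(a,u)<\infty\}$ with metric $\rho$. We obtain $u$ such that
\[
\|u-x\|+c\rho(a,u)\le\|a-x\|
\]
and no $w$ satisfies \eqref{descent}. Since $\rho(a,u)<\delta$, the claim forces $u=x$. Hence $\rho(a,x)\le\|x-a\|/c$, and $A$ is accessible at $a$.

For the second assertion, repeat the argument with $\rho_1$, taking $\delta$ so small that $A$ is normally regular at all its points in $B(a,\delta)$. Only \eqref{step} needs a new proof. By polarity, \eqref{theta} gives $d(h,T(A,u))\le\theta$, so there is $h'\in T(A,u)$ with $\|h'-h\|<\theta'$. Near $u$, the map $T(A,\cdot)$ is lower semicontinuous with closed convex values. By Michael's theorem it has a continuous selection taking the value $h'$ at $u$. Nagumo's viability theorem (see \cite{AC} for both theorems) gives a $C^1$ curve $\eta$ in $A$ with $\eta(0)=u$ and $\eta'(0)=h'$. For small $T$ we have $\|\eta'-h\|\le\theta'$ on $[0,T]$. Compose $\eta$ with a nondecreasing $C^1$ function of slope at most $1/2$ that equals $0$ on $(-\infty,0]$ and $T$ on $[3T,\infty)$. This gives $\rho_1(u,\eta(T))\le3T$.
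\end{proof}

We now join the points of such a sequence by one slow curve. Put $J_k:=[2^{-k},2^{1-k}]$ for $k\ge1$. Let $P_k$ be the middle third of $J_k$ and $t_k$ its midpoint. Passing to a subsequence, assume
\[
\rho(a,u_k)<2^{-k}/(3k),\qquad r_k\le2^{-k^2}.
\]
On $J_k$, travel from $a$ to $u_k$ along a path slowed down by the factor $k$, rest at $u_k$ during $P_k$, and return to $a$ in the same way. Elsewhere, stay at $a$. This defines $\gamma:\R\to A$ such that
\begin{equation}\label{gamma}
\gamma(t)=a\ \ (t\le0),\qquad\gamma=u_k\text{ on }P_k,\qquad\gamma\text{ is }(1/k)\text{-Lipschitz on }J_k.
\end{equation}
If $\rho_1$ is used, then $\gamma$ is $C^1$ and $\gamma'(0)=0$.

Fix a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi(0)=1$ that is positive exactly on $(-1/8,1/8)$, and put
\begin{equation}\label{ell}
\ell(t):=\sum_{k\ge1}r_k\,\chi(2^k(t-t_k)).
\end{equation}
The $k$th term is supported in the interior of $P_k$, and $\ell(t_k)=r_k$. The function $\ell$ is $C^\infty$, and all its derivatives vanish at its zeros.

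\begin{them}\label{main}
Let $A$ be a closed subset of an Asplund space satisfying {\rm(H)} at $a$, and let $\tau>0$. The following statements are equivalent.

{\rm(i)} $\tau\sigma_\bullet(A,a)<1$.

{\rm(ii)} Every problem {\rm(GEC$'$)} in which $F$ is $\mathcal L$-subsmooth at $((a,0),b)$, and which has strong BCQ around $(a,0)$ with constant $\tau$, is metrically subregular at $(a,0)$.

If {\rm(i)} fails, then {\rm(ii)} fails for a single inequality $f(x,t)\le0$ with $f$ Lipschitz and convex in $x$.
\end{them}

\begin{proof}
Theorem \ref{suff} and \eqref{product} show that (i) implies (ii). Suppose that $\tau\sigma_\bullet(A,a)\ge1$. Take a critical sequence from Lemma \ref{reach}, and $\gamma,\ell$ as in \eqref{gamma} and \eqref{ell}. Put $L:=1+1/\tau$. Since $\lim\ip{v_k}{h_k}\ge1/\tau$, we can choose
\[
\beta_k>0\quad\text{with}\quad\beta_k\ge1/\tau-\ip{v_k}{h_k}\quad\text{and}\quad\beta_k\to0.
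\]
Define
\begin{equation}\label{f}
f(x,t):=\min_{0\le s\le\ell(t)}\big\{\beta_ks+L\|x-\gamma(t)-sh_k\|\big\}\qquad(t\in J_k),
\end{equation}
and $f(x,t):=L\|x-a\|$ for all other $t$. The definitions agree at the endpoints of the $J_k$. Let $F(x,t):=[f(x,t),\infty)$ and $b:=0$. Then $\gph F=\epi f$, $d(0,F(x,t))=f(x,t)$, and
\[
S=\{(\gamma(t),t):t\in\R\}.
\]
Moreover,
\begin{equation}\label{sandwich}
L\|x-\gamma(t)\|-L\ell(t)\le f(x,t)\le L\|x-\gamma(t)\|.
\end{equation}

\emph{Step 1: $F$ is $\mathcal L$-subsmooth.} The function $f$ is convex and $L$-Lipschitz in $x$. For $t,t'\in J_k$,
\begin{equation}\label{slow}
|f(x,t)-f(x,t')|\le L\|\gamma(t)-\gamma(t')\|+(L+\beta_k)|\ell(t)-\ell(t')|.
\end{equation}
So $f$ is Lipschitz. Given $\varepsilon>0$, there is $\delta>0$ such that every $f(x,\cdot)$ is $\varepsilon$-Lipschitz on $(-\delta,\delta)$. Let $z=(u,t)\in S$ and $z'=(x',t')$ with $|t|,|t'|<\delta$. Convexity in $x$ and continuity give $f^\circ(z;(x'-u,0))\le f(x',t)-f(z)=f(x',t)$. By sublinearity of $f^\circ(z;\cdot)$,
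\[
f^\circ(z;z'-z)\le f(x',t)+\varepsilon|t'-t|\le f(z')+2\varepsilon|t'-t|.
\]
Hence $\lambda(\ip\xi{z'-z}-y)\le2\varepsilon|t'-t|$ for $\xi\in\partial_cf(z)$, $\lambda\in[0,1]$ and $y\ge f(z')$. This gives \eqref{Lsub}.

\emph{Step 2: strong BCQ holds with constant $\tau$.} Let $z=(\gamma(t),t)$ and $\xi\in\hat N(S,z)\cap\B$. Note that $\hat\partial f(z)\subset D_\bullet^*F(z,0)(1)$.

Suppose first that $\ell(t)=0$, so that $\ell'(t)=0$. By \eqref{dist} and \eqref{sandwich}, for $z'=(x',t')\to z$,
\[
\ip\xi{z'-z}\le d(z',S)+o(\|z'-z\|)\le f(z')/L+\ell(t')+o(\|z'-z\|)\le\tau f(z')+o(\|z'-z\|).
\]
Thus $\xi\in\tau\hat\partial f(z)$.

Suppose next that $\ell(t)>0$. Then $t$ is interior to some $P_k$, and $S$ coincides with $\{u_k\}\times\R$ near $z$. Hence $\xi=(p,0)$ with $\|p\|\le1$. The functional $q:=p/\tau-v_k$ satisfies $\|q\|\le L$ and $\ip q{h_k}\le\beta_k$. Therefore
\[
\ip q{x'-u_k}\le\beta_ks+L\|x'-u_k-sh_k\|\qquad\text{for all }x'\in X,\ s\ge0.
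\]
So $\ip q{x'-u_k}\le f(x',t')$ for $t'\in P_k$, and $(q,0)\in\hat\partial f(z)$. The identity $\xi=\tau((q,0)+(v_k,0))$ now gives \eqref{sbcq}.

\emph{Step 3: metric subregularity fails.} The points $z_k:=(x_k,t_k)$ belong to $A\times\R$ and tend to $(a,0)$. Taking $s=r_k$ in \eqref{f} gives $R(z_k)\le\beta_kr_k$. Since $\gamma$ is $1$-Lipschitz and $\gamma(t_k)=u_k$, we have $d(z_k,S)=r_k$. Thus $R(z_k)/d(z_k,S)\to0$.
\end{proof}

Combining Theorem \ref{main} with Proposition \ref{nec} gives the converse of \cite[Theorem 4.4]{HHW}.

\begin{coro}\label{exact}
Let $A$ satisfy {\rm(H)} at $a$. Then $\sigma_\bullet(A,a)=0$ if and only if the following holds for every Asplund space $Y$ and every $F:X\times\R\rightrightarrows Y$ that is $\mathcal L$-subsmooth at $((a,0),b)$:
\[
{\rm(GEC')}\text{ is metrically subregular at }(a,0)\iff\text{it has strong BCQ around }(a,0)\text{ with some constant}.
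\]
In particular, for an arbitrary closed set $A\subset\R^n$, the criterion with Clarke normals is valid exactly when $A$ is subsmooth at $a$. The criterion with limiting normals is valid exactly when $A$ is super-regular at $a$.
\end{coro}

\begin{rem}
If $\tau\sigma_\bullet(A,a)>1$, the numbers $\beta_k$ may tend to zero arbitrarily fast. Strong BCQ with constant $\tau$ then does not even imply H\"older subregularity of any order.
\end{rem}

\begin{rem}
For $N_\bullet=N_c$, condition (H) may be replaced by the assumption that $A$ is compactly epi-Lipschitzian at $a$ \cite{BS}. This means that, for some $r>0$ and some compact convex set $K$,
\[
A\cap B(a,r)+tr\B\subset A+tK\qquad(0<t<r).
\]
Only the proof of \eqref{step} changes. By \eqref{theta} there are $h'\in T_c(A,u)$ and $\varepsilon>0$ with $h'-\varepsilon K\subset h+\theta'\B$. For $z\in A$ near $u$ and small $t>0$ we have $d(z+th',A)<\varepsilon rt$, hence $z+th'\in A+\varepsilon tK$. The points $z_j$ can thus be chosen in the compact set $u+[0,T](h'-\varepsilon K)$, and the same limit argument applies. We do not know whether Theorem \ref{main} holds for all closed sets in infinite dimensions.
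\end{rem}

\section{Applications to Metric Subregularity of (GEC)}

In this section $X=\R^n$ with the Euclidean norm. We first treat smooth systems and then arbitrary first-order constraint qualifications.

By a \emph{smooth system over $\Omega$} at $\bar z\in\Omega$ we mean
\[
g_i(z)\le0\quad(i=1,\dots,m),\qquad z\in\Omega,
\]
where the $g_i$ are $C^1$ near $\bar z$ and $g_i(\bar z)\le0$. This is (GEC) with $F=g+\R^m_+$ and $b=0$. Such an $F$ is $\mathcal L$-subsmooth because $g$ is strictly differentiable. Strong BCQ around $\bar z$ with some constant says that, for some $M$ and all $z\in S$ near $\bar z$, every $\xi\in\hat N(S,z)$ has a representation
\[
\xi=\sum_{g_i(z)=0}\lambda_i\nabla g_i(z)+v,\qquad\lambda_i\ge0,\quad v\in N_\bullet(\Omega,z),\quad\sum\lambda_i+\|v\|\le M\|\xi\|.
\]

\begin{lem}\label{test}
Let $\Omega$ be a closed subset of a Euclidean space and $\bar z\in\Omega$. In each of the following cases, some smooth system over $\Omega$ has strong BCQ around $\bar z$ but is not metrically subregular at $\bar z$.

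{\rm(a)} $\Omega$ is not normally regular at $\bar z$.

{\rm(b)} There are $C^1$ maps $z:[0,\varepsilon)\to\Omega$ and $\ell:[0,\varepsilon)\to[0,\infty)$, a vector $h$ and $c>0$ such that:
\begin{itemize}
\item $z(0)=\bar z$, $\ell(0)=\ell'(0)=0$, and $z'(0),h$ are linearly independent;
\item whenever $\ell(t)>0$, some $v\in N_\bullet(\Omega,z(t))\cap\B$ has $\ip v{z'(t)}=0$ and $\ip vh\ge c$;
\item for some $t_k\downarrow0$, one has $\ell(t_k)>0$ and $d(z(t_k)+\ell(t_k)h,\Omega)=o(\ell(t_k))$.
\end{itemize}
\end{lem}

\begin{proof}
(a) There are $v\in N(\Omega,\bar z)$ and $h\in T(\Omega,\bar z)$ with $\ip vh>0$. Complete $h$ to a basis by vectors $e_j$, and introduce affine coordinates by $z=\bar z+sh+\sum w_je_j$. The system
\[
\pm w_j\le0,\qquad-s\le0,\qquad s^2\le0
\]
has $S=\{\bar z\}$. The vectors $\pm\nabla w_j$, $-\nabla s$ and $v$ positively span the space, so strong BCQ holds. Choose $s_k\downarrow0$ with $d(\bar z+s_kh,\Omega)=o(s_k)$. The residual at $\bar z+s_kh$ is $o(s_k)$, so metric subregularity fails.

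(b) Extend $z$ affinely, and $\ell$ by zero, to $t<0$. Complete $z'(0),h$ to a basis by vectors $e_j$. The map
\[
(t,s,w)\mapsto z(t)+sh+\sum w_je_j
\]
is a local $C^1$ diffeomorphism, so $t,s,w_j$ are $C^1$ coordinates near $\bar z$. Consider the system
\[
-t\le0,\qquad\pm w_j\le0,\qquad-s\le0,\qquad s-\ell(t)\le0,\qquad s^2\le0.
\]
Near $\bar z$, its solution set is the arc $S=\{z(t):t\ge0\}$. At $z(t)$ every vector expands as
\begin{equation}\label{expand}
\xi=\ip\xi{z'(t)}\nabla t+\ip\xi h\nabla s+\sum\ip\xi{e_j}\nabla w_j.
\end{equation}
If $\xi$ is normal to $S$, the first coefficient is zero for $t>0$ and nonpositive for $t=0$. The gradients $\pm\nabla w_j$ and $-\nabla s$ are always active, and $-\nabla t$ is active at $t=0$. It remains to generate $\nabla s$ with bounded coefficients.

If $\ell(t)=0$, then $\ell'(t)=0$, and $\nabla s$ is the gradient of the active constraint $s-\ell(t)\le0$. If $\ell(t)>0$, apply \eqref{expand} to the given normal $v$ to obtain
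\[
\nabla s=\ip vh^{-1}\Big(v-\sum\ip v{e_j}\nabla w_j\Big).
\]
Thus strong BCQ holds around $\bar z$.

At $z(t_k)+\ell(t_k)h$ the residual is $o(\ell(t_k))$. The distance from this point to $S$ is at least a fixed multiple of $\ell(t_k)$, because $s$ is Lipschitz and vanishes on $S$.
\end{proof}

\begin{them}\label{smooth}
A closed set $A\subset\R^n$ is subsmooth at each of its points if and only if, at every point of $A\times\R$, strong BCQ around the point implies metric subregularity for all smooth systems over $A\times\R$. This holds for either choice of $N_\bullet$.
\end{them}

\begin{proof}
The ``only if'' part follows from Theorem \ref{suff}. Assume that the implication holds for all smooth systems. By Lemma \ref{test}(a), the set $A\times\R$ is normally regular everywhere, and hence so is $A$. In particular $\sigma_c=\sigma$.

Suppose that $\sigma(A,a)>0$ for some $a$. Lemma \ref{reach} gives a critical sequence with $\rho_1(a,u_k)\to0$, and we may assume that $h_k\to h$. Take $\gamma$ of class $C^1$ and $\ell$ as in \eqref{gamma} and \eqref{ell}. We apply Lemma \ref{test}(b) to $\Omega=A\times\R$, the curve $z(t)=(\gamma(t),t)$ and the vector $(h,0)$.

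We have $z'(0)=(0,1)$. If $\ell(t)>0$, then $z(t)=(u_k,t)$ and $z'(t)=(0,1)$ for some $k$. The normal $(v_k,0)$ is then orthogonal to $z'(t)$, and $\ip{v_k}h\ge\sigma(A,a)/2$ for large $k$. Finally,
\[
d(u_k+r_kh,A)\le r_k\|h-h_k\|=o(r_k).
\]
The lemma gives a system contradicting our assumption.
\end{proof}

For semialgebraic sets, smooth systems detect the defect at a single point, and no extra variable is needed.

\begin{them}\label{semialg}
Let $A\subset\R^n$ be closed and semialgebraic, and let $a\in A$. Then $\sigma_\bullet(A,a)=0$ if and only if every smooth system over $A$ that has strong BCQ around $a$ is metrically subregular at $a$.
\end{them}

\begin{proof}
By Theorem \ref{suff}, it suffices to find a counterexample when $\sigma_\bullet:=\sigma_\bullet(A,a)>0$. By Lemma \ref{test}(a), we may assume that $A$ is normally regular at $a$. Then any critical sequence has $u_k\ne a$ for large $k$. Indeed, otherwise a subsequence would produce $v\in N_c(A,a)$ and $h\in T(A,a)$ with $\ip vh>0$.

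The graph of $N_\bullet(A,\cdot)$ is semialgebraic. By the curve selection lemma \cite{BCR}, there are semialgebraic curves $u(t),x(t)\in A$ and $v(t)\in N_\bullet(A,u(t))\cap\B$, defined for small $t>0$, such that
\[
\|u(t)-a\|=t,\qquad 0<r(t):=\|x(t)-u(t)\|\to0,\qquad\ip{v(t)}{x(t)-u(t)}\ge\tfrac12\sigma_\bullet r(t).
\]
Bounded semialgebraic functions of one variable have one-sided limits. So, as $t\downarrow0$, we have $v(t)\to v_0$ and $(x(t)-u(t))/r(t)\to h_0$, with $\ip{v_0}{h_0}>0$. By the monotonicity theorem and l'H\^opital's rule, $u$ extends to a $C^1$ curve on some $[0,\varepsilon)$, and $e:=u'(0)$ is a unit vector.

For small $t>0$, the point $u(t)$ stays in one stratum of a semialgebraic Whitney stratification of $A$. Clarke normals to $A$ are orthogonal to the strata \cite{BDLS}. Hence $\ip{v(t)}{u'(t)}=0$, and so $\ip{v_0}e=0$.

The ratio $r(t)/t$ has a limit in $[0,\infty]$. If the limit is zero, put $h:=h_0$ and $\ell:=r$. Otherwise $t/r(t)\to\lambda<\infty$, and
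\[
h:=h_0+\lambda e=\lim_{t\downarrow0}\frac{x(t)-a}{r(t)}\in T(A,a)=T_c(A,a);
\]
in this case put $\ell(t):=t^2$. In both cases $\ell$ is $C^1$ on some $[0,\varepsilon)$, $\ell(0)=\ell'(0)=0$, and
\[
d(u(t)+\ell(t)h,A)=o(\ell(t)).
\]
Also $\ip{v_0}h>0=\ip{v_0}e$, so $e$ and $h$ are linearly independent. Lemma \ref{test}(b) now applies with $z=u$.
\end{proof}

\begin{rem}
The solution sets in Lemma \ref{test} are points or $C^1$ arcs, so all their normal cones coincide. Theorems \ref{smooth} and \ref{semialg} therefore also hold for the Mordukhovich and Clarke forms of strong BCQ in \cite{HHW}, in which $\hat N(S,z)$ is replaced by $N(S,z)$ or $N_c(S,z)$.
\end{rem}

Without semialgebraicity, the extra variable in Theorems \ref{main} and \ref{smooth} is indispensable.

\begin{exa}\label{horn}
Let $\psi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
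\[
\varphi(x):=\sum_{k\ge1}8^{-k}\psi(8^k(x-2^{-k})),\qquad A:=\{z\in\R^2:z_1\ge0,\ 0\le z_2\le\varphi(z_1)\}.
\]
The function $\varphi$ is nondecreasing, positive and smooth on $(0,\infty)$, and $O(x^3)$ at $0$. The set $A$ is subsmooth away from $0$. Taking $u$ and $x$ at the foot and the top of the $k$th step gives $\sigma(A,0)\ge1/\sqrt2$. Nevertheless, \emph{for every $F:\R^2\rightrightarrows Y$ that is $\mathcal L$-subsmooth at $(0,b)$, strong BCQ around $0$ implies metric subregularity at $0$.}

To see this, note that $N_c(A,\cdot)$ has a closed graph and that all its elements satisfy $v_1\le0$. Suppose that \eqref{sbcq} holds and that $x^k\to0$ outside $S$ with $R(x^k)=o(d(x^k,S))$. Let $w^k$ be a nearest point of $A$ to $x^k$. Then $w^k\notin S$ for large $k$, and $\|w^k-x^k\|=o(d(x^k,S))$.

By \eqref{sbcq} and \eqref{Lsub}, for $z\in S$ near $0$, each $p\in\hat N(S,z)$ with $\|p\|<2$ splits as $p=q+v$, where $v\in N_c(A,z)$, $\|q\|\le2(1+\tau)$ and
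\begin{equation}\label{E}
\ip q{w-z}\le\tfrac14\|w-z\|\quad\text{for }w=0\text{ and for }w=w^k,\ k\ge k_0.
\end{equation}
Here $k_0$ does not depend on $z$ or $p$. Passing to limits, the same holds for $p\in N(S,z)$.

We have $z/\|z\|\to(1,0)$ as $z\to0$ in $A\setminus\{0\}$. Using \eqref{E} with one fixed $w^k$ of large index gives $q_1\le1/2$ for $z$ near $0$. Using it with $w=0$ gives $q_1\ge-1/2$ if also $z\ne0$. Hence, near $0$,
\begin{equation}\label{ab}
p_1=1\text{ is impossible},\qquad p_1=-1\text{ forces }z_2=\varphi(z_1).
\end{equation}

Fix $w=w^k$ with $k$ large. The set $S$ meets the line $z_1=w_1$. Otherwise $(1,0)$ would be normal to $S$ at a rightmost point of $S\cap\{z_1\le w_1\}$. Let $z^0$ be a point of $S$ on this line nearest to $w$, and put
\[
j:=\operatorname{sign}(w_2-z_2^0),\qquad s:=\|w-z^0\|/3,\qquad y:=z^0+(0,js).
\]
Let $z$ minimize $\|\cdot-y\|_1$ over $S$. Then $\|z-y\|_1\le s$, and there is $p\in N(S,z)$ with $|p_i|\le1$ and $p_i=\operatorname{sign}(y_i-z_i)$ whenever $y_i\ne z_i$.

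By \eqref{ab}, $z_1\ge w_1$. If $z_1>w_1$, then
\[
z_2=\varphi(z_1)\ge\varphi(w_1)\ge\max\{w_2,z_2^0\}\ge y_2+s,
\]
which contradicts $\|z-y\|_1\le s$. So $z_1=w_1$, and therefore $z=z^0$ and $p_2=j$.

If $j=1$, then $z^0$ is not on the upper boundary of $A$. If $j=-1$, it is not on the lower boundary. In both cases $jv_2\le0$, so $jq_2\ge1$. This gives $\ip q{w-z^0}\ge\|w-z^0\|$, contradicting \eqref{E}.
\end{exa}

We finally ask whether some other constraint qualification could succeed where strong BCQ fails. Two problems (GEC$'$), with the same $A$ and $b$ and with multifunctions $F_1,F_2$, have \emph{the same first-order data near $(a,0)$} if:
\begin{itemize}
\item their solution sets coincide near $(a,0)$;
\item at each solution $z$ near $(a,0)$, each of the cones $T,T_c,\hat N,N,N_c$ at $(z,b)$ is the same for $\gph F_1$ and $\gph F_2$.
\end{itemize}
No condition formulated through $A$, $S$, and graphical derivatives or coderivatives of $F$ at solutions can distinguish such problems.

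\begin{them}\label{nogo}
Let $A\subset\R^n$ be closed and $a\in A$. Suppose that $A$ is accessible at $a$, or normally regular at all its points near $a$. The following statements are equivalent.

{\rm(i)} $A$ is super-regular at $a$.

{\rm(ii)} Whenever $F_1,F_2:\R^n\times\R\rightrightarrows\R^m$ are $\mathcal L$-subsmooth at $((a,0),b)$ and give the same first-order data near $(a,0)$, either both problems are metrically subregular at $(a,0)$ or neither is.

If {\rm(i)} fails, then {\rm(ii)} fails for two Lipschitz inequalities $f_1\le0$ and $f_2\le0$ such that $f_1-f_2$ vanishes to infinite order at every solution.
\end{them}

\begin{proof}
Under (i), Corollary \ref{exact} characterizes metric subregularity by \eqref{sbcq} with limiting normals. That condition depends only on the first-order data, so (ii) follows.

Suppose that $\sigma:=\sigma(A,a)>0$. There is a critical sequence with $\rho(a,u_k)\to0$ and $v_k\in\hat N(A,u_k)$. In the regular case this follows from Lemma \ref{reach}. In the accessible case, take any critical sequence, keep $x_k$, and replace $(u_k,v_k)$ by a sufficiently close pair in the graph of $\hat N(A,\cdot)\cap\B$. We may assume that $\ip{v_k}{h_k}\ge c:=\sigma/2$ for all $k$.

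Let $f_1$ be the function \eqref{f} with $\tau=1/\sigma$. Its problem is not metrically subregular. Since $v_k$ is a Fr\'echet normal, there is $r_k'\in(0,r_k]$ such that
\[
\ip{v_k}{y-u_k}\le(c/4)\|y-u_k\|\qquad\text{for all }y\in A\cap B[u_k,2r_k'].
\]
For $0\le s\le r_k'$, apply this to a nearest point $y$ of $A$ to $u_k+sh_k$. Then $\|y-u_k\|\le2s$, and we obtain $cs\le d(u_k+sh_k,A)+cs/2$. Thus
\begin{equation}\label{leave}
d(u_k+sh_k,A)\ge cs/2\qquad(0\le s\le r_k').
\end{equation}
Define $f_2$ by \eqref{f}, with $r_k'$ in place of $r_k$ in \eqref{ell} and everything else unchanged. Step 1 in the proof of Theorem \ref{main} applies to $f_2$ as well. Both problems have the solution set $S=\{(\gamma(t),t):t\in\R\}$.

\emph{The second problem is metrically subregular.} Given $(x,t)$ with $t\in J_k$, let $s$ attain the minimum defining $f_2(x,t)$, and put $e:=\|x-\gamma(t)-sh_k\|$. Then $e\le f_2(x,t)$. If $s>0$, then $\gamma(t)=u_k$, and \eqref{leave} gives $cs/2\le d(x,A)+e$. In all cases,
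\[
d((x,t),S)\le e+s\le(1+2/c)\big(f_2(x,t)+d(x,A)\big).
\]
For $t$ outside the $J_k$ the same bound is immediate.

\emph{The first-order data agree.} Let $z=(\gamma(t),t)$. The two functions \eqref{ell} are positive on the same open set $U$. If $t\notin\overline U$, then $f_1=f_2$ near $z$.

Let $t\in U\cap J_k$. Any minimizer of $\beta_ks+L\|x'-u_k-sh_k\|$ over $s\ge0$ satisfies $s\le L\|x'-u_k\|/\beta_k$. So the upper bound on $s$ in \eqref{f} is inactive near $z$, and again $f_1=f_2$ near $z$.

Finally, let $t\in\overline U\setminus U$. Then $t=0$, or $\gamma$ is constant near $t$. In either case $\gamma$ and both functions \eqref{ell} are strictly differentiable at $t$ with zero derivative. By \eqref{slow}, the same holds for $f_i(x,\cdot)$, uniformly in $x$. Moreover, $f_i$ is $L$-Lipschitz in $x$ and $f_i(\cdot,t)=L\|\cdot-\gamma(t)\|$. Hence both the ordinary and the Clarke directional derivative of $f_i$ at $z$ equal $(h,\eta)\mapsto L\|h\|$. The two tangent cones to $\epi f_i$ at $(z,0)$ are the epigraph of this function, and the three normal cones are its polar. None of them depends on $i$.

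At these last points, \eqref{sandwich} also gives $|f_1(x',t')-f_2(x',t')|\le L\ell(t')$, where $\ell$ is the function used for $f_1$. The right side vanishes to infinite order at $t$.
\end{proof}

\begin{rem}
A closed cone is accessible at the origin. If it is super-regular there, then it is normally regular there and hence convex. Theorems \ref{main} and \ref{nogo} therefore give counterexamples over every nonconvex closed cone in $\R^n$. This includes the complementarity set and the nontrivial sets of sparse vectors and of matrices of bounded rank. Over such sets, no constraint qualification formed from first-order data at solutions characterizes metric subregularity, even for a single inequality that is convex in $x$.
\end{rem}

\end{document}
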